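\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,enumitem,hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\bR}{\mathbb R}
\newcommand{\bX}{\mathbb X}
\newcommand{\bG}{\mathbb G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Span}{span}

\begin{document}
\title{The shape of sub-Gaussian random sections via Gaussian couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
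\maketitle

\begin{abstract}
We ask when the section of a convex body by the span of independent sub-Gaussian vectors can be close to an $\ell_p$ ball. If the norm has finite cotype, the section is Euclidean up to the full Dvoretzky--Milman dimension $k_*$, once the vectors that are much shorter than a Gaussian vector have been discarded. This holds with probability $1-3e^{-ck_*}$ and requires neither independent coordinates, nor isotropy, nor concentration. Without cotype, isotropic sub-Gaussian vectors produce every $\ell_p$ ball almost isometrically, and the sharp critical dimension is $k_*^{\min\{1,q/2\}}$, where $1/p+1/q=1$. As corollaries we obtain a restricted isomorphic property in spaces of finite cotype, which answers a question of Mendelson, a dichotomy for Banach spaces, and lower bounds for the $L^q$ empirical process that match the upper bounds of \cite{AGCS,Sha}.
\end{abstract}

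\section{Introduction}

Let $K\subset\bR^d$ be an origin-symmetric convex body, and let $\|x\|=\sup_{v\in K}\langle x,v\rangle$ be the norm with unit ball $K^\circ$. Let $G$ be a standard Gaussian vector, and write $\ell_*(S)=\bE\sup_{v\in S}\langle G,v\rangle$ for the Gaussian mean width of a set $S$, in any dimension. We put
\[
\ell_*=\ell_*(K)=\bE\|G\|,\qquad D=\max_{v\in K}\|v\|_2,\qquad k_*=(\ell_*/D)^2 .
\]
For $L\ge1$, a random vector $X$ in $\bR^d$ is \emph{$L$-sub-Gaussian} if $\bE e^{\langle X,v\rangle}\le e^{L^2\|v\|_2^2/2}$ for all $v$. Such a vector is centered, and it is \emph{isotropic} if $\Cov X=\Id$. Let $X_1,\dots,X_N$ be independent sub-Gaussian vectors, and let $\bX$ be the matrix with these rows, so that $\bX^\top\lambda=\sum_i\lambda_iX_i$.

The subject of this note is the shape of the section $K^\circ\cap\Span(X_1,\dots,X_N)$, read in the coordinates $\lambda$. For $1\le p\le\infty$ and $\Delta\ge1$, we call the section \emph{$(\ell_p,\Delta)$-spherical} if there is $s>0$ such that
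\begin{equation}\label{eq:spherical}
s\|\lambda\|_p\le\|\bX^\top\lambda\|\le\Delta s\|\lambda\|_p\qquad\text{for all }\lambda\in\bR^N .
\end{equation}
For Gaussian vectors, the Dvoretzky--Milman theorem \cite{Mil} gives \eqref{eq:spherical} with $p=2$ whenever $N\le ck_*$. Its proof uses rotation invariance and concentration of the norm. A sub-Gaussian vector need have neither property, and dimension-free convex concentration can fail even when the coordinates are independent \cite{HT}. Mendelson and Tomczak-Jaegermann \cite{MTJ} obtained Euclidean sections under a cotype assumption, for vectors with i.i.d.\ coordinates and with a logarithmic loss in the dimension. Mendelson \cite{Men1} removed the loss in cotype $2$ by applying a second random matrix, and asked at the end of that paper whether one matrix suffices. Products of two matrices are also used in \cite{Men2,BM}, where $K$ is arbitrary. For the Euclidean norm, independent sub-Gaussian vectors of a fixed length are treated in \cite{PV}.

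These works concern $p=2$. In \cite[Corollary 2]{Sha}, Shang used his estimate for the $L^q$ empirical process to bound $\|\bX^\top\lambda\|$ from above on the $\ell_p$ sphere, for every isotropic sub-Gaussian distribution. His lower bound is for Gaussian vectors only, and he observes that the two bounds do not place the section between nearby $\ell_p$ spheres. This suggests the following question, which does not seem to have been considered.

\begin{framed}
\centering
For which $p$, for which bodies, and up to which dimension\\ can a sub-Gaussian random section be $\ell_p$-spherical?
\end{framed}

The answer depends on cotype. Throughout, $\varepsilon_1,\varepsilon_2,\dots$ are independent random signs. The norm has \emph{cotype $r\in[2,\infty)$ with constant $\kappa$} if
\begin{equation}\label{eq:cotype}
\Big(\sum_j\|x_j\|^r\Big)^{1/r}\le\kappa\,\bE\Big\|\sum_j\varepsilon_jx_j\Big\|
\end{equation}
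for every finite family $(x_j)$. Our main result states that under \eqref{eq:cotype}, short vectors are the only obstruction to a Euclidean section. We prove it in Section~\ref{sec:proof1}.

\begin{Theorem}\label{thm:main}
Assume \eqref{eq:cotype}. Let $X_1,\dots,X_N$ be independent $L$-sub-Gaussian vectors, let $0<a\le1$, and put $\cI=\{i\le N:\|X_i\|\ge a\ell_*\}$. There are an absolute constant $C$ and a constant $c=c(a,L,r,\kappa)>0$ with the following property. If $\Lambda\subset S^{N-1}$ satisfies $\ell_*(\Lambda)^2\le ck_*$, then with probability at least $1-3e^{-ck_*}$,
\[
c\,\ell_*\le\|\bX^\top\lambda\|\le CL\,\ell_*\qquad\text{for all }\lambda\in\Lambda\text{ with }\sum_{i\in\cI}\lambda_i^2\ge\tfrac14 .
\]
In particular, if $N\le ck_*$, then with this probability the section spanned by $(X_i)_{i\in\cI}$ is $(\ell_2,CL/c)$-spherical.
\end{Theorem}

Without cotype the other values of $p$ do occur. The next theorem is proved in Section~\ref{sec:proof2}.

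\begin{Theorem}\label{thm:lp}
Let $1\le p\le\infty$ and $1/p+1/q=1$. Let $X_1,\dots,X_N$ be independent copies of $X$.
\begin{enumerate}
\item Let $K$ be arbitrary, and let $X$ be isotropic and $L$-sub-Gaussian. If the section is $(\ell_p,\Delta)$-spherical with probability at least $1/2$, then
\[
N\le\big(C(L)\,\Delta^2k_*\big)^{\min\{1,q/2\}} .
\]
\item Let $K^\circ=[-1,1]^d$ with $d\ge3$, so that $k_*\asymp\log d$. There is an isotropic vector $X$ with i.i.d.\ coordinates, sub-Gaussian with an absolute constant, with the following property. For each $0<\delta<1$ there is $c=c(p,\delta)>0$ such that, if
\[
N\le c\,(\log d)^{\min\{1,q/2\}},
\]
then the section is $(\ell_p,1+\delta)$-spherical with probability at least $1-2d^{-c}$. For $p\ge2$, the scale $s$ in \eqref{eq:spherical} is of order $\ell_*$.
\end{enumerate}
\end{Theorem}

The last assertion shows that Theorem~\ref{thm:main} fails without cotype, even if no vector is short. Remark~\ref{rem:sharp} explains why its other features cannot be improved.

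The critical dimension in Theorem~\ref{thm:lp} has a phase transition at $p=2$, which comes from two competing constraints. For some choice of signs, $\|\sum_i\pm X_i\|$ is at least of order $ND$. In an $\ell_p$-spherical section this quantity is comparable to a typical sum, which is at most of order $\sqrt N\ell_*$. It is also comparable to $N^{1/p}\|X_1\|$, which is at most of order $N^{1/p}\ell_*$. The first constraint is the stronger one for $p<2$, and the second for $p>2$. The resulting exponent is mentioned in \cite[Section 2.2]{Sha} in connection with the upper bound. Theorem~\ref{thm:lp} shows that it is the threshold for a two-sided estimate.

The proof of Theorem~\ref{thm:main} replaces concentration by a comparison of covariances. We first show that, under \eqref{eq:cotype}, the covariance of a sub-Gaussian vector determines whether its expected norm is negligible with respect to $\ell_*$. We then fix $\lambda$ and condition on the event that the $X_i$ are long while $\sum_i\lambda_iX_i$ is short. Unless this event is exponentially unlikely, the conditioned vectors are close to sub-Gaussian martingale differences $Y_i$. The sum $\sum_i\lambda_iY_i$ has the same covariance as the mixture of the $Y_i$ with weights $\lambda_i^2$. Since the sum is short and the mixture is long, this is a contradiction.

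\section{Applications}

To apply Theorem~\ref{thm:main} we need to know how many vectors are long. We say that $X$ satisfies the \emph{Euclidean small-ball condition} with constant $\beta\in(0,1]$ if
\begin{equation}\label{eq:SB}
\bP\big(\|\Pi X\|_2\le\beta\sqrt n\big)\le2e^{-\beta n}\qquad\text{for every $n$ and every orthogonal projection $\Pi$ of rank }n .
\end{equation}
This condition does not involve $K$. By \cite[Theorem 2.1]{RV}, it holds with $\beta=\beta(L)$ for every isotropic $L$-sub-Gaussian vector with independent coordinates. The following tool is proved in Section~\ref{sec:length}.

\begin{Proposition}\label{prop:length}
Assume \eqref{eq:cotype}, let $X$ be $L$-sub-Gaussian, and let $0<\beta\le1$. There is $a=a(\beta,L,r,\kappa)\in(0,1)$ such that:
\begin{enumerate}[label=(\alph*)]
\item if $\Cov X$ has at most $k_*/4$ eigenvalues smaller than $\beta$, then $\bP(\|X\|\ge a\ell_*)\ge a$;
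\item if $X$ satisfies \eqref{eq:SB}, then $\bP(\|X\|<a\ell_*)\le3e^{-ak_*}$.
\end{enumerate}
\end{Proposition}

For i.i.d.\ coordinates, part (a) goes back to Maurey and Pisier \cite{MP}; see also \cite{RH} for reverse Gaussian comparisons with logarithmic losses. It shows that for isotropic vectors, the set $\cI$ in Theorem~\ref{thm:main} typically contains a fixed proportion of the indices.

\subsection{Restricted isomorphic property in spaces of finite cotype}

\begin{Corollary}\label{cor:RIP}
Assume \eqref{eq:cotype}. Let $X_1,\dots,X_N$ be independent $L$-sub-Gaussian vectors satisfying \eqref{eq:SB}. There is $c=c(\beta,L,r,\kappa)>0$ such that, if $1\le m\le N$ and $m\log(eN/m)\le ck_*$, then with probability at least $1-6e^{-ck_*}$,
\[
c\,\ell_*\|\lambda\|_2\le\|\bX^\top\lambda\|\le CL\,\ell_*\|\lambda\|_2
\]
for every $\lambda\in\bR^N$ with at most $m$ nonzero coordinates.
\end{Corollary}

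\begin{proof}
Take $a$ from Proposition~\ref{prop:length} and let $c\le a/2$. Since $\log N\le m\log(eN/m)\le ck_*$, we have $\cI=\{1,\dots,N\}$ outside an event of probability $3e^{-ak_*/2}$. The set $\Lambda$ of $m$-sparse unit vectors satisfies $\ell_*(\Lambda)^2\le Cm\log(eN/m)$. Theorem~\ref{thm:main} therefore applies once $c$ is small enough.
\end{proof}

The case $m=N$ is an isomorphic Dvoretzky--Milman theorem in dimension $ck_*$ for a single sub-Gaussian matrix. It answers the question in \cite{Men1}, for every finite cotype and for possibly dependent coordinates. It also gives the two-sided form of \cite[Corollary 2]{Sha}: on the unit sphere of $\ell_p^N$, the minimum and maximum of $\|\bX^\top\lambda\|$ are of order $\ell_*\min\{1,N^{1/2-1/p}\}$ and $\ell_*\max\{1,N^{1/2-1/p}\}$. Up to constants, \eqref{eq:SB} is the conclusion of the corollary for $N=1$ and the Euclidean seminorms $\|\Pi\cdot\|_2$, so some such hypothesis is needed.

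\subsection{A dichotomy for Banach spaces}

Let $E$ be an infinite-dimensional real Banach space. We call a random vector in $E$ \emph{$L$-admissible} if it is the image of an isotropic $L$-sub-Gaussian vector in some $\bR^d$ under an injective linear map. A norm $\nu$ on $\bR^N$ is \emph{symmetric} if it is invariant under permutations and sign changes. We define $(\nu,\Delta)$-spherical sections as in \eqref{eq:spherical}.

\begin{Corollary}\label{cor:dichotomy}
Fix $p\in[1,\infty]$ with $p\ne2$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $E$ has no finite cotype.
\item There is $L$ such that, for every $N$, every symmetric norm $\nu$ on $\bR^N$ and every $\delta>0$, $N$ independent copies of some $L$-admissible vector span a $(\nu,1+\delta)$-spherical section with probability at least $1-\delta$.
\item There are $L$ and $\Delta$ such that, for every $N$, $N$ independent copies of some $L$-admissible vector span an $(\ell_p,\Delta)$-spherical section with probability at least $1/2$.
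\end{enumerate}
\end{Corollary}

\begin{proof}
Assume (i). By \cite{MP}, $E$ contains almost isometric copies of every $\ell_\infty^n$, and hence of every finite-dimensional normed space. We may therefore work in $\bR^d$, $d\ge N$, with the norm $\|x\|=\max_{|S|=N}\nu((x_j)_{j\in S})$. Let
\[
X=\sqrt{\log d}\;\varepsilon_{d+1}e_J+(\varepsilon_1,\dots,\varepsilon_d),
\]
where $J$ is uniform on $\{1,\dots,d\}$ and independent of the signs. For a unit vector $v$, convexity gives $\bE e^{v_J^2\log d}\le d^{-1}\sum_j(1+dv_j^2)=2$. Thus $X$ is sub-Gaussian with an absolute constant, and it becomes isotropic after division by $(1+d^{-1}\log d)^{1/2}$. With probability at least $1-N^2/d$ the $N$ copies of $J$ are distinct, and then
\[
\Big|\,\|\bX^\top\lambda\|-\sqrt{\log d}\;\nu(\lambda)\Big|\le\|\lambda\|_1\,\nu(1,\dots,1)\qquad\text{for all }\lambda .
\]
Taking $d$ large proves (ii). Clearly (ii) implies (iii).

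Now assume (iii), and suppose that $E$ has finite cotype. Take $a$ from Proposition~\ref{prop:length} with $\beta=1$, and fix $n$ with $(1-a)^n\le1/10$. Use (iii) with $N=mn$, and pull the norm back to $\bR^d$. Split the sample into $n$ blocks of size $m$, and let $S_1,\dots,S_n$ be the block sums divided by $\sqrt m$. These are independent, isotropic and $L$-sub-Gaussian. By Proposition~\ref{prop:length}(a), fact (F1) below and Markov's inequality, each of the four events
\[
\max_j\|S_j\|\ge a\ell_*,\qquad\max_i\|X_i\|\ge a\ell_*,\qquad\|S_1\|\le10c_0L\ell_*,\qquad\|X_1\|\le10c_0L\ell_*
\]
has probability at least $9/10$. So they hold together with \eqref{eq:spherical} at some sample point. This gives $m^{|1/p-1/2|}\le10c_0L\Delta/a$, which is false for large $m$.
\end{proof}

\subsection{Lower bounds for the \texorpdfstring{$L^q$}{Lq} empirical process}

Let $1\le q<\infty$, let $X_1,X_2,\dots$ be independent copies of an isotropic $L$-sub-Gaussian vector $X$, and put
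\[
\cE_q(N)=\bE\sup_{v\in K}\Big|\frac1N\sum_{i=1}^N|\langle X_i,v\rangle|^q-\bE|\langle X,v\rangle|^q\Big| .
\]
Integrating the tail bound in \cite[Theorem 1]{Sha}, whose case $q\ge2$ is due to \cite{AGCS}, and using the majorizing measure theorem \cite{Tal2}, one gets
\begin{equation}\label{eq:upperLq}
\cE_q(N)\le C(q,L)\Big(\frac{D^{q-1}\ell_*}{\sqrt N}+\frac{\ell_*^q}{N^{\min\{1,q/2\}}}\Big).
\end{equation}
The same bound holds with $\langle\cdot,v\rangle$ replaced by any functions $h_v$ such that $h_0=0$ and $|h_v-h_w|\le2|\langle\cdot,v-w\rangle|$. Inequality \eqref{eq:upperLq} can be far from an equality: for $K=B_1^d$ and $X$ uniform on $\{-1,1\}^d$, its left-hand side is at most $1$. Under a cotype assumption it is sharp for each body and each sample size.

\begin{Corollary}\label{cor:Lq}
Assume \eqref{eq:cotype} and \eqref{eq:SB}. There are $c,C_0>0$, depending only on $q,\beta,L,r,\kappa$, such that if $k_*\ge C_0$, then for every $N\ge1$,
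\[
\cE_q(N)\ge c\Big(\frac{D^{q-1}\ell_*}{\sqrt N}+\frac{\ell_*^q}{N^{\min\{1,q/2\}}}\Big).
\]
\end{Corollary}

\begin{proof}
We may take $D=1$. Constants below depend only on the listed parameters. By Jensen's inequality and Proposition~\ref{prop:length}(a),
\[
\cE_q(N)\ge\Big(\bE\Big\|\frac1N\sum_iX_i\Big\|\Big)^q-C\ge\Big(\frac{a^2\ell_*}{\sqrt N}\Big)^q-C .
\]
Hence there is $c_1\in(0,1)$ such that $\cE_q(N)\ge c(\ell_*/\sqrt N)^q$ for $N\le c_1\ell_*^2$. This range contains $N=1$ if $C_0$ is large. Since $N\cE_q(N)$ is nondecreasing, again by Jensen's inequality, we also get $\cE_q(N)\ge c\ell_*^q/N$ for all $N$. It remains to prove $\cE_q(N)\ge c\ell_*/\sqrt N$ when $N>c_1\ell_*^2$. If $q>2$, we may assume in addition that $\ell_*^q/N\le\ell_*/\sqrt N$.

For a family of functions $(h_v)$ write $\cR(h_v)=\bE\sup_{v\in K}|N^{-1}\sum_i\varepsilon_ih_v(X_i)|$. By the symmetrization inequality, $\cR(|\langle X,v\rangle|^q)\le2\cE_q(N)+C/\sqrt N$. Fix a unit vector $v_0\in K$ and put $\xi=\langle X,v_0\rangle$. By the Paley--Zygmund and Chebyshev inequalities, there is $M=M(L)$ such that $A=\{1/2\le|\xi|\le M\}$ has probability at least $c$. Let $V=\one_AX/\xi$, and define $\psi$ by $|1+t|^q=1+qt+\psi(t)$. For $0<\theta\le1$ and $v\in K$ we have $(v_0+\theta v)/2\in K$ and
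\[
\one_A|\xi|^{-q}\,|\langle X,v_0+\theta v\rangle|^q=\one_A+q\theta\langle V,v\rangle+\psi(\theta\langle V,v\rangle).
\]
The multiplier $\one_A|\xi|^{-q}$ is bounded, so the contraction principle \cite[Theorem 4.4]{LT} yields
\begin{equation}\label{eq:linearize}
\theta\,\cR(\langle V,v\rangle)\le C\cE_q(N)+\frac C{\sqrt N}+\cR\big(\psi(\theta\langle V,v\rangle)\big).
\end{equation}

Let $\bar q=\max\{2,q\}$. Then $|\psi'(t)|\le C(|t|+|t|^{\bar q-1})$ almost everywhere. Thus, for $t\ge0$, both $\psi(t)$ and $\psi(-t)$ are $C$-Lipschitz functions of $t^2+t^{\bar q}$ that vanish at $0$. We write $\psi(t)=\psi(t_+)+\psi(-t_-)$ and use \cite[Theorem 4.12]{LT} and the symmetry of $K$. We then apply symmetrization and \eqref{eq:upperLq} to $h_v=\langle V,v\rangle_+$, with exponents $2$ and $\bar q$. In our range of $N$ this gives
\[
\cR\big(\psi(\theta\langle V,v\rangle)\big)\le C\theta^2\Big(\cR\big(\langle V,v\rangle_+^2\big)+\cR\big(\langle V,v\rangle_+^{\bar q}\big)\Big)\le C\theta^2\frac{\ell_*}{\sqrt N}.
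\]

Finally, $\sqrt N\,\cR(\langle V,v\rangle)$ is the expected norm of the $2L$-sub-Gaussian vector $N^{-1/2}\sum_i\varepsilon_iV_i$, whose covariance is $\bE VV^\top$. For a projection $\Pi$ of rank $n$, condition \eqref{eq:SB} gives
\[
\bE\|\Pi V\|_2^2\ge M^{-2}\beta^2n\big(\bP(A)-2e^{-\beta n}\big).
\]
This is at least $c_2n$ as soon as $n$ exceeds a constant $n_0$. Hence $\bE VV^\top$ has at most $n_0$ eigenvalues smaller than $c_2$. If $C_0\ge4n_0$, Proposition~\ref{prop:length}(a) gives $\cR(\langle V,v\rangle)\ge c\ell_*/\sqrt N$. We insert both estimates in \eqref{eq:linearize}, choose $\theta$ small, and then choose $C_0$ large.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}

Throughout this section we assume \eqref{eq:cotype}. Note that $\kappa\ge1$.

\subsection{Notation and Preliminaries}

Let $\gamma$ be the law of $G$. We have $\|x\|\le D\|x\|_2$ and $D\le\sqrt{\pi/2}\,\ell_*$. For a $d\times d$ matrix $A$ we put $g(A)=\bE\|AG\|$. Then $g$ is a norm, and $g(A)\le g(B)$ whenever $AA^\top\le BB^\top$.

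We write $Y\preceq Z$ if $\bE\varphi(Y)\le\bE\varphi(Z)$ for every convex $\varphi$. If $Y\preceq G$, then $Y$ is $1$-sub-Gaussian and $\Cov Y\le\Id$. The relation $Y\preceq G$ is preserved by conditional expectations, mixtures and linear Euclidean contractions. By convexity, $Y\preceq\sigma G$ and $Y'\preceq\sigma'G$ with $\sigma,\sigma'>0$ imply $Y+Y'\preceq(\sigma+\sigma')G$, whatever the joint law. We use the following known results.

\begin{enumerate}[label=(F\arabic*)]
\item (van Handel \cite[Theorem 1.1]{vH}.) There is an absolute constant $c_0\ge1$ such that every $L$-sub-Gaussian vector satisfies $X\preceq c_0LG$.
\item (Strassen \cite{Str}.) If $Y\preceq G$, there is a coupling with $\bE[G\mid Y]=Y$.
\item (Hua, Song and Tudose \cite[Proposition 3.3]{HST}.) If $R\preceq G/2$ takes finitely many values $x_i$ with probabilities $p_i>0$, then $\gamma=\sum_ip_i\nu_i$, where $\nu_i$ is a probability measure with mean $x_i$ and a positive log-concave density with respect to $\gamma$.
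\item (Caffarelli \cite{Caf}.) A probability measure with a log-concave density with respect to $\gamma$ is the image of $\gamma$ under a $1$-Lipschitz gradient of a convex function.
\item (Maurey and Pisier, see \cite[Theorem 2.2]{Pis1}.) If $U:\bR^d\to\bR^d$ is Lipschitz and $W\sim\gamma$, then $\bE\|U(W)-\bE U(W)\|\le\frac\pi2\,\bE g(\nabla U(W))$.
\item (Talagrand \cite{Tal1}.) For every probability measure $\nu$ there is a coupling of $Z\sim\nu$ and $W\sim\gamma$ with $\bE\|Z-W\|_2^2\le2\KL(\nu\,|\,\gamma)$.
\end{enumerate}

\subsection{From the covariance to the norm}

We first show that a sub-Gaussian vector with a small covariance has a small norm. We begin with Gaussian mixtures. The next lemma adapts the extremal argument in Pisier's factorization theorem for operators on $C^*$-algebras \cite{Pis2}.

\begin{Lemma}\label{lem:mixture}
Let $H$ be a random symmetric matrix with $0\le H\le\Id$ and $\bE H^2\le\eta\,\Id$, where $0<\eta\le1$. Then $\bE g(H)\le\kappa(r\eta)^{1/r}\ell_*$.
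\end{Lemma}

\begin{proof}
For a finite family of matrices $\mathbf A=(A_j)$ let $\cN(\mathbf A)=(\sum_jg(A_j)^r)^{1/r}$. Call $\mathbf A$ feasible if $\sum_jA_jA_j^\top\le\Id$, and let $\Gamma$ be the supremum of $\cN$ over feasible families. If $\mathbf A$ is feasible and the $G_j$ are independent copies of $G$, then
\[
\cN(\mathbf A)\le\bE\Big(\sum_j\|A_jG_j\|^r\Big)^{1/r}\le\kappa\,\bE\Big\|\sum_jA_jG_j\Big\|\le\kappa\ell_* .
\]
So $\Gamma\le\kappa\ell_*$. Moreover $\cN(M\mathbf A)\le\|M\|_{\rm op}\Gamma$ for every matrix $M$, where $M\mathbf A=(MA_j)$.

Let $S=(\Id-H^2)^{1/2}$. Adding $H$ to the family $S\mathbf A$ gives a feasible family, so $g(H)^r+\cN(S\mathbf A)^r\le\Gamma^r$. Since $0\le\Id-S\le H^2$, we have $\|\Id-\bE S\|_{\rm op}\le\eta$. By Jensen's inequality,
\[
\bE\,\cN(S\mathbf A)^r\ge\cN\big((\bE S)\mathbf A\big)^r\ge\big(\cN(\mathbf A)-\eta\Gamma\big)_+^r .
\]
Letting $\cN(\mathbf A)\to\Gamma$, we obtain $\bE g(H)^r\le\Gamma^r\big(1-(1-\eta)^r\big)\le r\eta\Gamma^r$.
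\end{proof}

For general vectors we combine (F3) and (F4), as in \cite{HST}. We then iterate the resulting maps. This produces a stationary Markov chain along which a sum of independent copies telescopes.

\begin{Lemma}\label{lem:smallcov}
If $Y\preceq G$ and $\Cov Y\le\eta\,\Id$ with $0<\eta\le1$, then $\bE\|Y\|\le32\kappa^2\eta^{1/r^2}\ell_*$.
\end{Lemma}

\begin{proof}
Conditioning on a finite $\sigma$-field preserves both hypotheses. By martingale convergence, we may thus assume that $R=Y/2$ takes finitely many values $x_i$, with probabilities $p_i$. Take $\nu_i$ from (F3), and let $T_i$ be the map from (F4) that sends $\gamma$ to $\nu_i$. Put
\[
U_i(w)=w-T_i(w)+x_i,\qquad H_i=\nabla U_i=\Id-\nabla T_i .
\]
Then $U_i$ is Lipschitz and has mean zero under $\gamma$. Almost everywhere, $H_i$ is symmetric and $0\le H_i\le\Id$.

Let $W\sim\gamma$, and let $J$ be an independent index with law $(p_i)$. The Gaussian Poincar\'e inequality gives
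\[
\Cov\nu_i\le\bE\big(\Id-H_i(W)\big)^2\le\Id-\bE H_i(W).
\]
On the other hand, $\sum_ip_i\Cov\nu_i=\Id-\Cov R$. Therefore $H=H_J(W)$ satisfies $\bE H^2\le\bE H\le\Cov R\le\eta\,\Id$. By (F5), Lemma~\ref{lem:mixture} and $r^{1/r}\le3/2$,
\[
\bE\|U_J(W)\|\le\tfrac\pi2\,\bE g(H)\le3\kappa\eta^{1/r}\ell_* .
\]

Let $J_1,J_2,\dots$ be independent copies of $J$, independent of $W_0\sim\gamma$. Define $W_j=T_{J_j}(W_{j-1})$ and $R_j=x_{J_j}$. Since $\sum_ip_i\nu_i=\gamma$, every $W_j$ is standard Gaussian. The $R_j$ are independent copies of $R$, and
\[
\sum_{j=1}^mR_j=W_m-W_0+\sum_{j=1}^mU_{J_j}(W_{j-1}).
\]
Each pair $(J_j,W_{j-1})$ has the law of $(J,W)$. Jensen's inequality, \eqref{eq:cotype} and symmetrization now give
\[
m^{1/r}\bE\|R\|\le\bE\Big(\sum_{j=1}^m\|R_j\|^r\Big)^{1/r}\le2\kappa\,\bE\Big\|\sum_{j=1}^mR_j\Big\|\le2\kappa\big(2+3m\kappa\eta^{1/r}\big)\ell_* .
\]
With $m=\lceil\eta^{-1/r}\rceil\le2\eta^{-1/r}$, we get $\bE\|R\|\le16\kappa^2\eta^{1/r^2}\ell_*$.
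\end{proof}

\begin{Proposition}\label{prop:cov}
Let $Y\preceq G$ have covariance $\Sigma$. For every $0<\eta\le1$ and every integer $n\ge1$,
\begin{align}
\bE\|Y\|&\le\eta^{-1}g(\Sigma)+32\kappa^2\eta^{1/r^2}\ell_*,\label{eq:cov1}\\
g(\Sigma)&\le2n\,\bE\|Y\|+96\kappa^2n\,4^{-n/r^2}\ell_*.\label{eq:cov2}
\end{align}
Consequently, for each $0<b\le1$ there is $\phi(b)\in(0,b]$, depending only on $b,r,\kappa$, such that
\begin{equation}\label{eq:transfer}
Y,Y'\preceq G,\quad\Cov Y=\Cov Y',\quad\bE\|Y\|\ge b\ell_*\quad\Longrightarrow\quad\bE\|Y'\|\ge\phi(b)\ell_* .
\end{equation}
\end{Proposition}

\begin{proof}
Let $\Pi$ be the spectral projection of $\Sigma$ for the eigenvalues that are at least $\eta$. Since $\Pi\le\eta^{-2}\Sigma^2$, we have $\bE\|\Pi Y\|\le g(\Pi)\le\eta^{-1}g(\Sigma)$. Lemma~\ref{lem:smallcov} applies to $(\Id-\Pi)Y$, and \eqref{eq:cov1} follows.

For \eqref{eq:cov2} we isolate the first Gaussian chaos by a signed average of the Ornstein--Uhlenbeck operators. Pisier \cite{Pis3} uses this device, in the form of M\'ela's lemma, to study sub-Gaussian orthonormal systems, following work of Bourgain and Lewko \cite{BL}.

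Couple $Y$ and $G$ as in (F2). Let $F(G)=\bE[Y\mid G]$, with Hermite expansion $F=\sum_{j\ge1}F_j$. Since $\bE YG^\top=\Sigma$, we have $F_1(x)=\Sigma x$. For $|t|\le1$ and an independent copy $G'$ of $G$, put
\[
F^{(t)}=\bE\big[F(tG+\sqrt{1-t^2}\,G')\mid G\big]=\sum_{j\ge1}t^jF_j(G).
\]
By Jensen's inequality, $F^{(t)}\preceq Y\preceq G$. Bernstein's inequality states that $|P'(0)|\le2n\max_{[-1/2,1/2]}|P|$ for polynomials $P$ of degree at most $n$. By duality, there are finitely many points $t_l\in[-1/2,1/2]$ and coefficients $\alpha_l$ such that $\sum_l|\alpha_l|\le2n$ and $P'(0)=\sum_l\alpha_lP(t_l)$ for all such $P$. Therefore
\[
\sum_l\alpha_lF^{(t_l)}=\Sigma G+V,\qquad V=\sum_{j>n}\Big(\sum_l\alpha_lt_l^j\Big)F_j(G).
\]
The left-hand side has expected norm at most $2n\bE\|Y\|$ and is dominated by $2nG$. Hence $V\preceq3nG$. The coefficients in $V$ are at most $n2^{-n}$ in absolute value, so orthogonality of the chaoses gives $\Cov V\le n^24^{-n}\Id$. Lemma~\ref{lem:smallcov}, applied to $V/(3n)$ with $\eta=4^{-n}$, proves \eqref{eq:cov2}.

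For \eqref{eq:transfer}, choose $\eta$ so that the last term of \eqref{eq:cov1} equals $b\ell_*/2$. Then $g(\Sigma)\ge\eta b\ell_*/2$. Apply \eqref{eq:cov2} to $Y'$, with $n$ so large that its last term is at most $\eta b\ell_*/4$. We may take $\phi(b)=\eta b/(8n)$.
\end{proof}

\subsection{Stochastic Argument}

Conditioning on a rare event destroys both independence and the sub-Gaussian bound. The next lemma restores the sub-Gaussian bound and the absence of correlations, at a small Euclidean cost. It uses the sequential coupling method of Marton \cite{Mar} and Talagrand \cite{Tal1}.

\begin{Lemma}\label{lem:condition}
Let $X_1,\dots,X_N$ be independent, with $X_i\preceq G$. Let $B\in\sigma(X_1,\dots,X_N)$ satisfy $\bP(B)\ge e^{-u}$, and put $\bQ=\bP(\,\cdot\mid B)$. There are random vectors $Y_1,\dots,Y_N$ such that, under $\bQ$:
\begin{enumerate}[label=(\roman*)]
\item $\sum_i\bE_\bQ\|X_i-Y_i\|_2^2\le2u$;
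\item $\bE_\bQ Y_iY_j^\top=0$ for $i\ne j$;
\item $\sum_i\lambda_iY_i\preceq G$ for every $\lambda\in S^{N-1}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\mu_i$ be the law of $X_i$ under $\bP$. Let $\mu_i^x$ be its conditional law under $\bQ$ given $X_{<i}=x$, where $X_{<i}=(X_1,\dots,X_{i-1})$. The chain rule for relative entropy gives
\[
\sum_i\bE_\bQ\KL\big(\mu_i^{X_{<i}}\,\big|\,\mu_i\big)=\log\frac1{\bP(B)}\le u .
\]
By (F2) there is a Markov kernel $M_i$ such that $\mu_iM_i=\gamma$ and $M_i(z,\cdot)$ has mean $z$ for $\mu_i$-almost every $z$.

Fix $x$. Draw $Z\sim\mu_i^x$, and then draw $Z'\sim M_i(Z,\cdot)$. By the data processing inequality, $\KL(\mu_i^xM_i\,|\,\gamma)\le\KL(\mu_i^x\,|\,\mu_i)$. So (F6) allows us to adjoin $W\sim\gamma$ with $\bE\|Z'-W\|_2^2\le2\KL(\mu_i^x\,|\,\mu_i)$. The coupling can be chosen measurably in $x$ by \cite[Corollary 5.22]{Vil}. Define $y_i(x,Z)=\bE[W\mid Z]$. Then $y_i(x,Z)\preceq G$. Since $Z=\bE[Z'\mid Z]$, we also have
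\[
\bE\|Z-y_i(x,Z)\|_2^2\le2\KL(\mu_i^x\,|\,\mu_i).
\]

Set $Y_i=y_i(X_{<i},X_i)$. Summing the last display gives (i). Under $\bQ$, the conditional law of $Y_i$ given $X_{<i}$ is dominated by $G$. In particular $(Y_i)$ is a martingale difference sequence, which gives (ii). To obtain (iii), replace $Y_N,Y_{N-1},\dots,Y_1$ in turn by independent standard Gaussian vectors. No such step decreases the expectation of a convex function of the sum.
\end{proof}

\begin{Lemma}\label{lem:smallball}
Let $X_1,\dots,X_N$ be independent, with $X_i\preceq G$. For every $\lambda\in S^{N-1}$ and $0<b\le1$,
\[
\bP\Big(\sum_i\lambda_i^2\|X_i\|\ge2b\ell_*\ \text{ and }\ \|\bX^\top\lambda\|\le\tfrac12\phi(b)\ell_*\Big)\le\exp\big(-\phi(b)^2k_*/8\big).
\]
\end{Lemma}

\begin{proof}
Call the event $B$, and suppose that $\bP(B)=e^{-u}$ with $u<\phi(b)^2k_*/8$. This means that $D\sqrt{2u}<\phi(b)\ell_*/2$. We work under $\bQ$, with the vectors $Y_i$ of Lemma~\ref{lem:condition}. Let $J$ be an independent index with law $(\lambda_i^2)$, and put
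\[
Y=Y_J,\qquad Y'=\sum_i\lambda_iY_i .
\]
By (iii), both vectors are dominated by $G$. By (ii), both have covariance $\sum_i\lambda_i^2\Cov Y_i$. By (i), the Cauchy--Schwarz inequality and the definition of $B$,
\[
\bE_\bQ\|Y\|\ge2b\ell_*-D\sqrt{2u}\ge b\ell_*,\qquad\bE_\bQ\|Y'\|\le\tfrac12\phi(b)\ell_*+D\sqrt{2u}<\phi(b)\ell_* .
\]
This contradicts \eqref{eq:transfer}.
\end{proof}

\paragraph{Upper bounds.}
From now on we divide the vectors of Theorem~\ref{thm:main}, and the number $a$, by $c_0L$. This leaves $\cI$ unchanged, and (F1) gives $X_i\preceq G$. By independence, $\bX\preceq\bG$, where $\bG$ is a standard Gaussian matrix.

For $S\subset\rho B_2^N$, the function $\Phi(A)=\sup_{h\in S}\|A^\top h\|$ is convex and $\rho D$-Lipschitz for the Hilbert--Schmidt norm. Hence, for $t\ge0$,
\[
\bE e^{t\Phi(\bX)}\le\bE e^{t\Phi(\bG)}\le\exp\big(t\,\bE\Phi(\bG)+t^2\rho^2D^2/2\big).
\]
Chevet's inequality \cite[Theorem 8.7.1]{Ver} gives $\bE\Phi(\bG)\le C(\rho\ell_*+D\ell_*(S))$. So there is an absolute constant $C_1\ge1$ such that, with probability at least $1-e^{-k_*/2}$,
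\begin{equation}\label{eq:chevet}
\sup_{h\in S}\|\bX^\top h\|\le C_1\big(\rho\ell_*+D\ell_*(S)\big).
\end{equation}

\paragraph{The good event.}
Put $b=a/32$, $\phi=\phi(b)$ and $\delta=\phi/(8C_1)\le1/4$. By Sudakov's inequality, $\Lambda$ has a $\delta$-net $\Lambda_0\subset\Lambda$ with $\log|\Lambda_0|\le C_2ck_*/\delta^2$, where $C_2$ is absolute. Choose $c$ so that
\[
\sqrt c\le\delta/2,\qquad c\le\phi^2/16,\qquad C_2c/\delta^2\le\phi^2/16 .
\]
Let $\Omega$ be the event on which the following three statements hold:
\begin{itemize}
\item the event of Lemma~\ref{lem:smallball} occurs for no $\lambda\in\Lambda_0$;
\item \eqref{eq:chevet} holds for $S=\Lambda$ and $\rho=1$;
\item \eqref{eq:chevet} holds for $S=(\Lambda-\Lambda)\cap\delta B_2^N$ and $\rho=\delta$.
\end{itemize}
By the union bound, $\bP(\Omega)\ge1-e^{-\phi^2k_*/16}-2e^{-k_*/2}\ge1-3e^{-ck_*}$.

\subsection{Deterministic Argument}

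Fix a sample in $\Omega$. Since $D\ell_*(\Lambda)\le\sqrt c\,\ell_*$, we have $\|\bX^\top\lambda\|\le2C_1\ell_*$ on $\Lambda$.

Let $\lambda\in\Lambda$ satisfy $\sum_{i\in\cI}\lambda_i^2\ge1/4$, and choose $\lambda^0\in\Lambda_0$ with $\|\lambda-\lambda^0\|_2\le\delta$. Then $\sum_{i\in\cI}(\lambda_i^0)^2\ge1/16$, so that $\sum_i(\lambda^0_i)^2\|X_i\|\ge a\ell_*/16=2b\ell_*$. On $\Omega$ this forces $\|\bX^\top\lambda^0\|>\phi\ell_*/2$. Since $\ell_*(\Lambda-\Lambda)=2\ell_*(\Lambda)$, we also have
\[
\|\bX^\top(\lambda-\lambda^0)\|\le C_1(\delta+2\sqrt c)\ell_*\le\phi\ell_*/4 .
\]
Therefore $\|\bX^\top\lambda\|\ge\phi\ell_*/4\ge c\ell_*$. Multiplying back by $c_0L$ gives the two-sided estimate. For the last assertion, take $\Lambda=S^{N-1}$, for which $\ell_*(\Lambda)^2\le N$. This proves Theorem~\ref{thm:main}.\qed

\begin{Remark}\label{rem:sharp}
Short vectors must be discarded, because an isotropic sub-Gaussian vector may vanish with probability $1/2$. The dimension $k_*$ has the right order, by the first part of Theorem~\ref{thm:lp}. For the remaining two points, let $X$ be uniform on $\{-1,1\}^d$. In $\ell_2^d$ we have $k_*\asymp d$ and $\bP(X_1=X_2)=2^{-d}$, so the exponent in the probability has the right order. In $\ell_1^d$ we have $\|X_1\|=d$, while $\|(X_1+X_2)/\sqrt2\|$ is close to $d/\sqrt2$, so there is no almost isometric version. We have not optimized the dependence of $c$ on $a,L,r,\kappa$.
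\end{Remark}

\subsection{Proof of Proposition~\ref{prop:length}}\label{sec:length}

After dividing $X$ by $c_0L$ and decreasing $\beta$ accordingly, we may assume that $X\preceq G$. Both conclusions remain true when $a$ decreases, so we may treat them separately.

(a) Let $\Pi$ be the spectral projection of $\Sigma=\Cov X$ for the eigenvalues smaller than $\beta$. Then $g(\Pi)\le D\sqrt{k_*/4}=\ell_*/2$, and so $g(\Sigma)\ge\beta g(\Id-\Pi)\ge\beta\ell_*/2$. Taking $n$ large in \eqref{eq:cov2} gives $\bE\|X\|\ge c\ell_*$. Moreover $\bE\|X\|^2\le\bE\|G\|^2\le\ell_*^2+D^2\le3\ell_*^2$. The claim follows from the Paley--Zygmund inequality.

(b) Let $0<a\le\beta^2/64$, $u=ak_*$ and $B=\{\|X\|<a\ell_*\}$. There is nothing to prove if $u<1$. So let $u\ge1$, and suppose that $\bP(B)\ge e^{-u}$. Lemma~\ref{lem:condition} with $N=1$ gives a vector $Y$ such that, under $\bQ$, we have $Y\preceq G$ and $\bE_\bQ\|X-Y\|_2^2\le2u$.

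Let $\Pi$ be the spectral projection of $\Cov Y$ for the eigenvalues smaller than $\beta^2/8$, and let $n$ be its rank. If $n>16u/\beta^2$, then \eqref{eq:SB} gives $\bQ(\|\Pi X\|_2\le\beta\sqrt n)\le2e^{u-\beta n}\le1/2$. This leads to
\[
\frac{\beta^2n}2\le\bE_\bQ\|\Pi X\|_2^2\le2\,\bE_\bQ\|\Pi Y\|_2^2+4u\le\frac{\beta^2n}4+4u<\frac{\beta^2n}2,
\]
which is absurd. Thus $n\le16u/\beta^2\le k_*/4$. Part (a), applied to $Y$, gives $\bE_\bQ\|Y\|\ge c_1\ell_*$, with $c_1>0$ independent of $a$. On the other hand,
\[
\bE_\bQ\|Y\|\le a\ell_*+D\sqrt{2u}=(a+\sqrt{2a})\ell_* .
\]
For small $a$ this is a contradiction, and hence $\bP(B)<e^{-ak_*}$.\qed

\section{Proof of Theorem~\ref{thm:lp}}\label{sec:proof2}

\subsection{The upper bound on the dimension}

For $p=2$, this is an analogue of the converse to the Dvoretzky--Milman theorem due to Milman and Schechtman \cite{MS}. Choose $v\in K$ with $\|v\|_2=D$. H\"older's inequality and the bound on the fourth moment give $\bE|\langle X,v\rangle|\ge cD/L^2$. Since $k_*\ge2/\pi$, we may assume that $N\ge CL^4$ for a large absolute constant $C$. By Chebyshev's inequality, (F1) and Markov's inequality, each of the events
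\[
\sum_i|\langle X_i,v\rangle|\ge\frac{cND}{2L^2},\qquad\Big\|\sum_iX_i\Big\|\le10c_0L\sqrt N\ell_*,\qquad\|X_1\|\le10c_0L\ell_*
\]
has probability at least $9/10$. So they hold together with \eqref{eq:spherical} at some sample point. At that point,
\[
\frac{cND}{2L^2}\le\max_\pm\Big\|\sum_i\pm X_i\Big\|\le\Delta sN^{1/p}\le\Delta\min\Big\{\Big\|\sum_iX_i\Big\|,\,N^{1/p}\|X_1\|\Big\}.
\]
Hence $\max\{N^{1/2},N^{1/q}\}\le CL^3\Delta\sqrt{k_*}$, which is the first part of the theorem.

\subsection{Spherical sections of the cube}

For $p=1$, take $X$ uniform on $\{-1,1\}^d$. If $N\le\frac12\log d$, then with probability at least $1-\sqrt d\,e^{-\sqrt d}$ all $2^N$ sign patterns appear among the columns of $\bX$. In that case $\|\bX^\top\lambda\|_\infty=\|\lambda\|_1$ for all $\lambda$.

Now let $p>1$, so that $q<\infty$. It is classical that large samples with independent Weibull coordinates fill out an $\ell_q$ ball; see \cite{DMR}, and \cite{DGT} for non-asymptotic results on the shape of random polytopes. For $q<2$, Weibull variables are not sub-Gaussian. We therefore truncate and shrink them, and restore the variance with random signs. These signs are what lowers the dimension to $(\log d)^{q/2}$.

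\paragraph{The distribution.}
Put $k=\log d\ge1$ and $s=k^{1/\max\{2,q\}}$. Let $\zeta$ have density $A^{-1}e^{-k|t|^q}$ on $[-1,1]$. Since $\int_\bR e^{-|x|^q}dx\le2$, we have $A\le2k^{-1/q}$ and
\begin{equation}\label{eq:weibull}
\bE e^{(1-t)k|\zeta|^q}\le\frac{\int_\bR e^{-t|x|^q}dx}{\int_{-1}^1e^{-|x|^q}dx}\le\frac et\qquad(0<t\le1).
\end{equation}
For every $q$ we have $(s\zeta)^2\le1+k|\zeta|^q$; for $q<2$ this uses $|\zeta|\le1$. Thus $\bE e^{(s\zeta)^2/2}\le2e^{3/2}$. Let $\xi=s\zeta+\varepsilon$, where $\varepsilon$ is an independent sign. This variable is symmetric and sub-Gaussian with an absolute constant, and $1\le\bE\xi^2\le C$. We take the coordinates of $X$ to be independent copies of $\xi/\sigma$, where $\sigma^2=\bE\xi^2$.

The $j$-th column of $\sigma\bX$ equals $sZ_j$ plus a sign vector, where $Z_1,\dots,Z_d$ are independent with density $A^{-N}e^{-k\|z\|_q^q}$ on $[-1,1]^N$. Put $\eta=\delta/20$, and assume that $1\le N\le ck^{\min\{1,q/2\}}=cs^q$. Then $N\le ck$ and $k\ge1/c$. If $c=c(p,\delta)$ is small enough, it follows that
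\begin{equation}\label{eq:smallc}
N^{1/q}\le\eta s\le\eta k^{1/q},\qquad(4e/\eta)^N\le d^{\eta/4},\qquad d\exp(-d^\eta)\le d^{-\eta/4}.
\end{equation}

\paragraph{The outer ball.}
We use \eqref{eq:weibull} with $t=\eta/4$. Since $(1-\eta/4)(1+\eta)\ge1+\eta/2$, Markov's inequality and the union bound give
\[
\bP\big(\max_j\|Z_j\|_q^q>1+\eta\big)\le d\,(4e/\eta)^N\,d^{-1-\eta/2}\le d^{-\eta/4}.
\]

\paragraph{The inner ball.}
Let $\|y\|_q\le1-2\eta$. By \eqref{eq:smallc}, every point of the cube $y+k^{-1/q}[-1,1]^N$ is within $\ell_q$-distance $\eta$ of $y$. So this cube lies in $(1-\eta)B_q^N$, and it contains a given $Z_j$ with probability at least
\[
(2k^{-1/q}/A)^Ne^{-k(1-\eta)}\ge d^{\eta-1}.
\]
The probability that it contains none of the $Z_j$ is at most $\exp(-d^\eta)$. We apply this to an $\eta$-net of $(1-2\eta)B_q^N$ in the $\ell_q$ metric, of size at most $(3/\eta)^N\le d$. With probability at least $1-d^{-\eta/4}$, every point of $(1-2\eta)B_q^N$ is then within $\ell_q$-distance $2\eta$ of some $Z_j$.

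\paragraph{Combining the two inclusions.}
With probability at least $1-2d^{-\eta/4}$, for all $\lambda\in\bR^N$,
\[
(1-4\eta)\|\lambda\|_p\le\max_j|\langle Z_j,\lambda\rangle|\le(1+\eta)\|\lambda\|_p .
\]
The sign vectors change each coordinate of $\sigma\bX^\top\lambda$ by at most $\|\lambda\|_1\le N^{1/q}\|\lambda\|_p\le\eta s\|\lambda\|_p$. Therefore
\[
(1-5\eta)\frac s\sigma\|\lambda\|_p\le\|\bX^\top\lambda\|_\infty\le(1+2\eta)\frac s\sigma\|\lambda\|_p,
\]
and $(1+2\eta)/(1-5\eta)\le1+\delta$. For $p\ge2$ we have $s/\sigma\asymp\sqrt{\log d}\asymp\ell_*$. This proves Theorem~\ref{thm:lp}.\qed

\end{document}
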